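\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}

\title{\bf In-Kind Redistribution, One Unit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kang and Watt (2024) describe the best in-kind program when consumers can buy in a competitive market instead. This paper gives a short, elementary proof of their characterization, which covers continuous welfare weights that are monotone in demand. We split the good into units, raise the weights of unserved consumers to the weight on public funds, and price each unit separately. The 2024 statement needs an amendment in one regime (decreasing weights, a high average weight, and binding participation), where its allocation can be infeasible. We give a counterexample and prove the amended statement. For arbitrary continuous weights, we also prove their criterion for intervention when laissez-faire demand is interior, and show that it can fail otherwise.

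\medskip\noindent\emph{JEL classification}: C61, D82, H42

\noindent\emph{Keywords}: in-kind transfers, type-dependent outside options, posted prices, ironing
\end{abstract}

\section{Introduction}

A housing authority can offer free apartments and reduced rents, but it cannot stop a household from renting privately. Its program must therefore respect one participation constraint for each kind of household. It must also screen households without handing out cash. How much optimization theory does it take to find the best such program?

In this paper, we show that one-variable maximization is enough. We work in the model of Kang and Watt (2024), to whom the results, apart from the corrections below, are due. Their first result says that intervention pays exactly when some consumer's welfare weight exceeds the weight on public funds. We prove it for continuous weights and interior laissez-faire demand (Theorem~\ref{thm:scope}). Their second result, our main subject, gives the optimal allocation when the weights are monotone in demand. We prove it with no added assumptions, allowing bunching and corner consumption (Theorems~\ref{thm:neg} and~\ref{thm:pos}).

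One part of the second result is false as stated in 2024. When weights decrease and their average exceeds the weight on public funds, that statement sends nobody to the private market. If participation binds, the resulting allocation can be infeasible (Proposition~\ref{prop:ex}). The remedy shortens the theorem: the cutoff formula that Kang and Watt give for a low average weight is correct for every average weight.

Our proof regards a mechanism as a list of prices, one for each marginal unit of the good. The ban on cash transfers then says that prices are nonnegative. Next, we raise the weight of each consumer left to the private market until it equals the weight on public funds. This yields an upper bound on welfare that can be maximized unit by unit. Finally, the maximizing prices cross marginal cost at most once, so participation needs checking for at most one type.

The closest proofs are those of Kang and Watt (2024) and of its successor, Kang and Watt (2026). Both construct Lagrange multipliers in the manner of Amador and Bagwell (2013) and use generalized ironing (Toikka, 2011). The general duality theory for type-dependent outside options is due to Jullien (2000), and our change of weights is an elementary instance of that duality. Dworczak and Muir (2024) and Augias and Uhe (2025) treat such outside options when the objective is linear.

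Pricing units separately is also an established idea, due to Goldman, Leland, and Sibley (1984) and developed by Wilson (1993) and N\"oldeke and Samuelson (2007). Augias (2026) relates it to ironing in much greater generality than we need. Yang and Yang (2026) use the fact that nonnegative transfers allow the type space to be extended to zero, so that a mechanism becomes a mixture of posted prices. Our contribution is to combine these ideas into a short and complete solution of the redistribution problem.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:scope} treats the decision to intervene, and Section~\ref{sec:opt} states the characterization. Section~\ref{sec:disc} compares the proofs, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:main} proves the characterization, and Appendix~\ref{app:ex} verifies the counterexample.

\section{Model}\label{sec:model}

\subsection{Setup}

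Types $\theta\in[\lo,\hi]\subset(0,\infty)$ have distribution $F$ with a positive density $f$, which we extend by zero outside $[\lo,\hi]$. Type $\theta$ obtains $\theta v(q)-t$ from quality $q\in[0,A]$ and payment $t$. The function $v\ge0$ is twice continuously differentiable, with $v'>0>v''$. Quality $q$ costs $cq$ to supply, where $c>0$. Adding a constant to $v$ affects none of the results, so the proofs normalize $v(0)=0$.

\subsection{Laissez-Faire Equilibrium}

For $z\in\R$, let $D(z)$ maximize $zv(q)-cq$ over $[0,A]$; in particular, $D(z)=0$ for $z\le0$. In the private market, type $\theta$ buys $q^{\LF}(\theta)=D(\theta)$ and obtains $U^{\LF}(\theta)=\theta v(D(\theta))-cD(\theta)$.

\subsection{Social Planner's Problem}

A mechanism $(q,t)$ gives utility $U(\theta)=\theta v(q(\theta))-t(\theta)$. We call $u=U-U^{\LF}$ its \emph{gain}. The mechanism is \emph{feasible} if, for all types $\theta,\theta'$,
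\[
\text{(IC)}\ \ U(\theta)\ge\theta v(q(\theta'))-t(\theta'),\qquad
\text{(IR)}\ \ u(\theta)\ge0,\qquad
\text{(LS)}\ \ t(\theta)\ge0.
\]
Given continuous weights $\omega:[\lo,\hi]\to\R_+$ and a weight $\alpha>0$ on public funds, the planner maximizes
\[
W=\int\big[\omega U+\alpha(t-cq)\big]\dd F
\]
over feasible mechanisms. We identify allocations that agree almost everywhere.

We use one standard fact from mechanism design (Myerson, 1981; Milgrom and Segal, 2002): under (IC), $q$ is nondecreasing and
\begin{equation}\label{eq:env}
U(\theta)=U(\lo)+\int_{\lo}^{\theta}v(q(s))\dd s.
\end{equation}
Let $\ell=U^{\LF}-[\theta v(q)-cq]\ge0$ denote deadweight loss. Substituting $t=\theta v(q)-U$ gives
\begin{equation}\label{eq:W}
W-W^{\LF}=\int\big[(\omega-\alpha)u-\alpha\ell\big]\dd F.
\end{equation}

\section{Scope of Intervention}\label{sec:scope}

\begin{theorem}[when to intervene]\label{thm:scope}
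Assume that $0<q^{\LF}<A$ on $(\lo,\hi)$. Then some feasible mechanism has $W>W^{\LF}$ if and only if $\max\omega>\alpha$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:scope}}

If $\omega\le\alpha$ everywhere, then \eqref{eq:W} and (IR) give $W\le W^{\LF}$.

Otherwise, choose a nondegenerate closed interval $I\subset(\lo,\hi)$ on which $\omega>\alpha$. Sell every quality at cost, less a rebate $\varepsilon>0$ on the qualities in $q^{\LF}(I)$. This menu is feasible for small $\varepsilon$. Let
\[
d(\theta)=U^{\LF}(\theta)-\max_{q\in q^{\LF}(I)}[\theta v(q)-cq].
\]
An interior quality is demanded by only one type, so $d$ vanishes exactly on $I$. Let the types with $d<\varepsilon$ take the rebate. They have $u=\varepsilon-d$ and $\ell=d$. By \eqref{eq:W} and bounded convergence, as $\varepsilon\downarrow0$,
\[
\frac{W-W^{\LF}}{\varepsilon}=\int_{\{d<\varepsilon\}}\Big[\omega-\alpha-\omega\frac d\varepsilon\Big]\dd F\longrightarrow\int_I(\omega-\alpha)\dd F>0.\tag*{$\square$}
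\]

\subsection{Discussion of Theorem~\ref{thm:scope}}

The rebate is the perturbation sketched by Kang and Watt (2024); bounded convergence replaces their estimates of its side effects. Interiority is absent from their 2024 statement and is assumed in Kang and Watt (2026). It cannot simply be dropped. Suppose that $\max\omega>\alpha$ but $\alpha c\ge\hi v'(0)\max\omega$. Then $q^{\LF}\equiv0$ and $W^{\LF}=0$. Every feasible mechanism has $U,t\ge0$, so
\[
\omega U+\alpha(t-cq)\le(\max\omega)\,\theta v(q)-\alpha cq\le0.
\]

\section{Optimal Mechanisms}\label{sec:opt}

From here on, laissez-faire demand need not be interior. The formulas use Myerson's (1981) ironing. If $h$ is a function on types, possibly with a point mass at $\lo$, put
\[
R(x)=\int_{[F^{-1}(x),\hi]}h\dd F\quad(0\le x\le1),\qquad \overline h(\theta)=-(\co R)'(F(\theta)).
\]
Here $F^{-1}(0)=\lo$, and $\co R$ is the least concave majorant of $R$. Derivatives are taken from the right, except at $x=1$. Write $\delta_{\lo}$ for the Dirac mass at $\lo$, and set
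\[
G(\theta)=\int_{\lo}^{\theta}(\alpha-\omega)\dd F,\qquad \mu_0=(\E[\omega]-\alpha)_+.
\]

\subsection{Negative Correlation}

\begin{theorem}[optimal allocation under negative correlation]\label{thm:neg}
Let $\omega$ be nonincreasing, and let $\mu_{\max}=-\min G$. For $\mu\in[\mu_0,\mu_{\max}]$, set
\begin{gather*}
H_\mu(\theta)=\theta+\frac{\mu\lo\,\delta_{\lo}(\theta)+\mu+G(\theta)}{\alpha f(\theta)},\qquad q_\mu=D\circ\overline{H_\mu},\\
\theta_H(\mu)=\max\{\theta\in[\lo,\hi]:G(\theta)+\mu\le0\},\\
B(\mu)=\lo v(q_\mu(\lo))+\int_{\lo}^{\theta_H(\mu)}v(q_\mu(s))\dd s-U^{\LF}(\theta_H(\mu)).
\end{gather*}
There is a smallest $\mu^*\in[\mu_0,\mu_{\max}]$ with $B(\mu^*)\ge0$. An optimal mechanism exists, and the unique optimal allocation equals $q_{\mu^*}$ on $[\lo,\theta_H(\mu^*)]$ and $q^{\LF}$ on $(\theta_H(\mu^*),\hi]$.
\end{theorem}

This is Theorem 2 of Kang and Watt (2024) with one change: they set $\theta_H\equiv\hi$ when $\E[\omega]>\alpha$. In that case our formula gives $\theta_H(\mu_0)=\hi$. The two statements therefore agree unless both $\E[\omega]>\alpha$ and $B(\mu_0)<0$. In that regime the change is needed.\footnote{Proposition~\ref{prop:ex} concerns the 2024 statement only. We have not checked it against the negative-correlation theorem of Kang and Watt (2026), and we claim no priority for the amendment.}

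\begin{proposition}[the cutoff must be amended]\label{prop:ex}
Let $F$ be uniform on $[1,2]$, and let $\alpha=c=1$, $A=2$, $v(q)=\sqrt{2q+0.9}$, and $\omega(\theta)=4.01-2\theta$. Then $\E[\omega]>\alpha$, and no feasible mechanism has the allocation obtained by setting $\theta_H\equiv\hi$ in Theorem~\ref{thm:neg}.
\end{proposition}

\subsection{Positive Correlation}

The next result is Theorem 3 of Kang and Watt (2024), unchanged.

\begin{theorem}[optimal allocation under positive correlation]\label{thm:pos}
Let $\omega$ be nondecreasing, and set
\[
J(\theta)=\theta+\frac{\mu_0\lo\,\delta_{\lo}(\theta)+G(\theta)-G(\hi)}{\alpha f(\theta)},\qquad
\theta_L=\min\{\theta\in[\lo,\hi]:G(\theta)\ge G(\hi)\}.
\]
An optimal mechanism exists, and the unique optimal allocation equals $q^{\LF}$ on $[\lo,\theta_L)$ and $D\circ\overline J$ on $[\theta_L,\hi]$.
\end{theorem}

\subsection{Intuition for the Proof}

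Measure the good in units of $v$, and label each unit by its marginal cost $z$. The market sells unit $z$ at price $z$, while the planner may charge any $p\ge0$. The units she prices at zero make up the public option.

Suppose that only the gains of an interval $S$ of types are counted in \eqref{eq:W}. Lowering the price of unit $z$ from $s$ to $s-\mathrm{d}s$ has two effects. It transfers $\mathrm{d}s$ to every type above $s$, which is worth $k_S(s)\dd s$, where
\begin{equation}\label{eq:kS}
k_S(s)=\int_{S\cap(s,\infty)}(\omega-\alpha)\dd F.
\end{equation}
It also attracts new buyers, whose surplus is worth $\alpha(s-z)f(s)\dd s$. The best price maximizes the integral of these two effects from $p$ to $z$.

Under positive correlation, the relevant $k_S$ is nonnegative. No price exceeds cost, so participation is automatic. Under negative correlation, $k_S$ is first nonnegative and then nonpositive. Early units are subsidized and later ones marked up, so the gain rises and then falls. It suffices to check participation for the last type served, whose gain is $B(\mu)$.

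\section{Discussion}\label{sec:disc}

\paragraph{What is retained.} Dropping the gains of the types outside $S$ amounts to raising their weights to $\alpha$. This corresponds to Kang and Watt's multiplier on (IR), and our $\mu$ is their multiplier on (LS).

\paragraph{What is removed.} The 2024 proof maximizes a Lagrangian over monotone functions. It uses a variational inequality, Toikka's results, and Luenberger's (1969) sufficiency theorem, and it solves separate relaxations when $\E[\omega]>\alpha$. Here one identity, \eqref{eq:bound}, proves existence, optimality, and uniqueness in every case, and each maximization is over a single price. Monotonicity, including at the boundary with the private market, follows because costlier units have higher best prices. Ironing and the Dirac mass serve only to translate the prices into the notation of the theorems.

\section{Concluding Remarks}\label{sec:conc}

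With monotone weights, the planner's problem reduces to posted-price problems linked by one cutoff. The bound \eqref{eq:bound} does not itself require monotone weights. We use monotonicity to choose the cutoff and to verify participation, and we do not characterize the optimum without it.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amador, M., and K. Bagwell (2013): ``The Theory of Optimal Delegation with an Application to Tariff Caps,'' \emph{Econometrica}, 81, 1541--1599.
\item Augias, V. (2026): ``Ironing without Concavity,'' arXiv:2612.15823.
\item Augias, V., and L. Uhe (2025): ``The Economics of Convex Function Intervals,'' arXiv:2510.20907.
\item Dworczak, P., and E. V. Muir (2024): ``A Mechanism-Design Approach to Property Rights,'' working paper.
\item Goldman, M. B., H. E. Leland, and D. S. Sibley (1984): ``Optimal Nonuniform Prices,'' \emph{Review of Economic Studies}, 51, 305--319.
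\item Jullien, B. (2000): ``Participation Constraints in Adverse Selection Models,'' \emph{Journal of Economic Theory}, 93, 1--47.
\item Kang, Z. Y., and M. Watt (2024): ``Optimal In-Kind Redistribution,'' arXiv:2409.06112.
\item Kang, Z. Y., and M. Watt (2026): ``Topping Up and Optimal Redistribution,'' arXiv:2606.28919.
\item Luenberger, D. G. (1969): \emph{Optimization by Vector Space Methods}, Wiley.
\item Milgrom, P., and I. Segal (2002): ``Envelope Theorems for Arbitrary Choice Sets,'' \emph{Econometrica}, 70, 583--601.
\item Myerson, R. B. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.
\item N\"oldeke, G., and L. Samuelson (2007): ``Optimal Bunching without Optimal Control,'' \emph{Journal of Economic Theory}, 134, 405--420.
\item Toikka, J. (2011): ``Ironing without Control,'' \emph{Journal of Economic Theory}, 146, 2510--2526.
\item Wilson, R. (1993): \emph{Nonlinear Pricing}, Oxford University Press.
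\item Yang, F., and K. H. Yang (2026): ``Stochastic Optimization and Coupling,'' arXiv:2603.11448.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Derivation of the Optimal Mechanisms}\label{app:main}

\subsection{Preliminary Analysis}

Let $Z=[c/v'(0),\,c/v'(A)]$ be the set of \emph{units}. Give it the atomless measure $M$ with distribution function $v\circ D$. Since $zv'(D(z))=c$ on $Z$,
\[
v(D(x))=\int_{z\le x}\dd M(z)\qquad\text{and}\qquad cD(x)=\int_{z\le x}z\dd M(z).
\]
Thus quality $D(x)$ consists of the units up to $x$. Unit $z$ costs $z$ and is worth $\theta$ to type $\theta$.

A \emph{schedule} is a nondecreasing function $p:Z\to\R_+$. Type $\theta$ buys the units with $p(z)\le\theta$ and pays their prices. These units form an initial segment of $Z$, so this defines a mechanism. It satisfies (IC) and (LS), since each type picks its favorite bundle at nonnegative prices. Laissez-faire is $p(z)=z$, so the gain is
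\begin{equation}\label{eq:u}
u(\theta)=\int_Z\big[(\theta-p(z))_+-(\theta-z)_+\big]\dd M(z).
\end{equation}

\begin{lemma}\label{lem:rep}
Every feasible mechanism has the same allocation and utilities as some schedule.
\end{lemma}

\begin{proof}
By (LS) and (IR), $t(\lo)=r\,v(q(\lo))$ for some $r\in[0,\lo]$. Put $p(z)=r$ if $D(z)\le q(\lo)$, and $p(z)=\sup\{\theta:q(\theta)<D(z)\}$ otherwise. This schedule reproduces $U(\lo)$, and it reproduces $q$ at each continuity point below $\hi$. By \eqref{eq:env}, it reproduces $U$.
\end{proof}

\subsection{Pricing Each Unit}

A \emph{wedge} is a bounded measurable function $k:\R_+\to\R$ that equals a constant $\mu\ge0$ on $[0,\lo)$ and vanishes above $\hi$. For $p,z\ge0$, define the oriented integral
\[
\pi_k(p,z)=\int_p^z\big[k(s)+\alpha(s-z)f(s)\big]\dd s.
\]
We write $\pi_0$ when $k\equiv0$. Note that $\pi_0\le0$ and $\pi_k(z,z)=0$.

A maximizer of $\pi_k(\cdot,z)$ is a \emph{best price} for $z$. This function is continuous, nonincreasing on $[0,\lo]$, and constant on $[\hi,\infty)$. Hence there is a smallest best price $P(z)$, and it lies in $\{0\}\cup(\lo,\hi]$. The sign of the integrand shows that
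\begin{equation}\label{eq:sign}
\begin{aligned}
k\ge0\text{ above }z&\ \Longrightarrow\ \pi_k(\cdot,z)\text{ is nonincreasing on }[z,\infty),\text{ so }P(z)\le z;\\
k\le0\text{ below }z&\ \Longrightarrow\ \pi_k(\cdot,z)\text{ is nondecreasing on }[0,z].
\end{aligned}
\end{equation}
Call a schedule \emph{$k$-best} if it charges a best price for $M$-almost every unit.

\begin{lemma}\label{lem:price}
Let $k$ be a wedge.
\begin{enumerate}
\item[(i)] $P$ is nondecreasing. For all but countably many $z$, all best prices $p$ have the same value of $F(p)$. All $k$-best schedules induce the same allocation.
\item[(ii)] Under $P$, type $\lo$ pays nothing, and each type $\theta<\hi$ receives $D(\overline h(\theta))$, where $h(\theta)=\theta+[\mu\lo\,\delta_{\lo}(\theta)+k(\theta)]/(\alpha f(\theta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the definition of $\pi_k$,
\begin{equation}\label{eq:diff}
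\pi_k(p,z)-\pi_k(p',z)=\pi_k(p,z')-\pi_k(p',z')+\alpha(z-z')[F(p)-F(p')].
\end{equation}
So if $p$ is best for $z$ and $p'$ is best for $z'>z$, then $F(p)\le F(p')$. Since $F$ is strictly increasing on $\{0\}\cup(\lo,\hi]$, it follows that $P$ is nondecreasing. Also, for different $z$, the values of $F$ at best prices span intervals with disjoint interiors. Only countably many of these can be nondegenerate. The last claim follows because a type $\theta<\hi$ buys at price $p$ exactly when $F(p)\le F(\theta)$.

(ii) For $p\in\{0\}\cup(\lo,\hi]$, the value $\pi_k(p,z)$ equals $\alpha[R(F(p))+zF(p)]$ plus a term independent of $p$. At $p=0$, the point mass accounts for $\int_0^{\lo}k=\mu\lo$. Thus $F(P(z))$ is the smallest maximizer of the upper semicontinuous function $R(x)+zx$, and therefore of $\co R(x)+zx$.\footnote{Let $\phi$ be upper semicontinuous on $[0,1]$ with maximum $m$, and let $x_1$ lie below its smallest maximizer. Then $\phi\le m-\varepsilon$ on $[0,x_1]$ for some $\varepsilon>0$. Hence $\co\phi(x)\le\min\{m,\,m+\varepsilon(x-x_1)\}$, and no $x<x_1$ maximizes $\co\phi$.} The latter has right derivative $z-\overline h(\theta)$ at $F(\theta)$. Hence $P(z)\le\theta$ if and only if $z\le\overline h(\theta)$. Type $\lo$ pays nothing because $P$ takes no value in $(0,\lo]$.
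\end{proof}

The next lemma returns the units on one side of a cutoff to their market prices.

\begin{lemma}\label{lem:cut}
Let $k$ be a wedge, and let $\kappa\in(\lo,\hi]$ satisfy $\pi_k(\cdot,\kappa)\le0$. Let $S$ be $[0,\kappa]$ or $(\kappa,\infty)$. Put $p^*(z)=P(z)$ for $z\in S$, and $p^*(z)=z$ otherwise. Then:
\begin{enumerate}
\item[(i)] $P$ and $p^*$ are at most $\kappa$ on $[0,\kappa]$ and at least $\kappa$ on $(\kappa,\infty)$.
\item[(ii)] $p^*$ is a $k\one_S$-best schedule. Apart from type $\kappa$, it gives the types in $S$ the same quality as $P$, and it gives the other types $q^{\LF}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis says that $\kappa$ is a best price for $z=\kappa$. By the proof of Lemma~\ref{lem:price}(i), $P(z)\le P(\kappa)\le\kappa$ for $z\le\kappa$, and $F(P(z))\ge F(\kappa)>0$ for $z>\kappa$. This gives (i), which implies that $p^*$ is nondecreasing and has the stated allocation.

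When $p$ and $z$ lie weakly on the same side of $\kappa$, the value $\pi_{k\one_S}(p,z)$ equals $\pi_k(p,z)$ on the side of $S$ and $\pi_0(p,z)$ on the other side. So $p^*(z)$ is best among the prices on the side of $z$, and $\pi_{k\one_S}(\cdot,\kappa)\le0$. By \eqref{eq:diff} with $p'=z'=\kappa$, no price on the opposite side does better than $\kappa$.
\end{proof}

We can now state the test for optimality that is used in every case.

\begin{lemma}\label{lem:opt}
Let $S$ be an interval, possibly empty, outside which $\omega\le\alpha$. Suppose that $k_S$ in \eqref{eq:kS} is a wedge. If a $k_S$-best schedule has nonnegative gain, and zero gain for the types outside $S$, then it is optimal and its allocation is the unique optimal allocation.
\end{lemma}

\begin{proof}
Take any schedule $p$. The integrand in \eqref{eq:u} equals $\int_{p(z)}^z\one\{s<\theta\}\dd s$, and selling unit $z$ to type $s$ creates surplus $s-z$. By Fubini's theorem,
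\[
\int_S(\omega-\alpha)u\dd F=\int_Z\int_{p(z)}^z k_S(s)\dd s\dd M,\qquad
-\int\ell\dd F=\int_Z\int_{p(z)}^z(s-z)f(s)\dd s\dd M.
\]
Thus \eqref{eq:W} becomes
\begin{equation}\label{eq:bound}
W-W^{\LF}=\int_Z\pi_{k_S}(p(z),z)\dd M(z)-\int_{S^c}(\alpha-\omega)u\dd F.
\end{equation}
The last integral is nonnegative under (IR). The given schedule is feasible, maximizes the first integral, and makes the last one zero. By Lemma~\ref{lem:rep}, it is optimal. Any other optimal schedule must also be $k_S$-best, so Lemma~\ref{lem:price}(i) gives uniqueness.
\end{proof}

\subsection{Negative Correlation: Proof of Theorem~\ref{thm:neg}}

Extend $G$ by zero to $[0,\lo)$. For $\mu\in[\mu_0,\mu_{\max}]$, let $k_\mu$ be the wedge equal to $\mu+G$ on $[0,\hi]$. Let $P_\mu$ be its smallest best price, and let $u_\mu$ be the gain under $P_\mu$. By Lemma~\ref{lem:price}(ii) and \eqref{eq:env}, $P_\mu$ induces $q_\mu$, and
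\[
B(\mu)=u_\mu(\theta_H(\mu)).
\]

Let $\theta_0=\inf\{\theta:\omega(\theta)<\alpha\}$, or $\theta_0=\hi$ if that set is empty. Then $G$ is nonincreasing on $[0,\theta_0]$ and strictly increasing on $[\theta_0,\hi]$. Since $G(\theta_0)\le-\mu\le G(\hi)$, the cutoff $\theta_H(\mu)$ is the unique zero of $k_\mu$ in $[\theta_0,\hi]$, and it is continuous in $\mu$. The set $\{s\le\hi:k_\mu(s)\le0\}$ is an interval ending at $\theta_H(\mu)$. Above $\theta_H(\mu)$, we have $k_\mu\ge0$ and $\omega<\alpha$.

\begin{lemma}\label{lem:cross}
Write $\kappa=\theta_H(\mu)$. If $u_\mu(\theta)<0$ for some type $\theta\le\kappa$, then $B(\mu)<0$ and $\pi_{k_\mu}(\cdot,\kappa)\le0$.
\end{lemma}

\begin{proof}
Drop the subscript $\mu$. By \eqref{eq:u}, some $y<\theta$ has $P(y)>y$. Then $y$ is not a best price for itself, so $\pi_k(P(y),y)>0$. As $\pi_0\le0$, this requires $k(r)<0$ for some $r\in(y,P(y))$. Hence $r>\lo$, and $k\le0$ on $[r,\kappa]$.

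Let $s\in[\theta,\kappa]$. Then $P(s)\ge P(y)>r$. If $P(s)<s$, we would have $\pi_k(P(s),s)<0$, which is impossible. So $P(s)\ge s$, and $P(z)<s$ implies $z<s$. By \eqref{eq:u},
\[
u(\kappa)-u(\theta)=\int_Z\int_\theta^\kappa\big[\one\{P(z)<s\}-\one\{z<s\}\big]\dd s\dd M(z)\le0.
\]
Thus $B(\mu)<0$. Finally, $P(\kappa)\ge\kappa$ and \eqref{eq:sign} give $P(\kappa)=\kappa$.
\end{proof}

\begin{lemma}\label{lem:cont}
The map $(\mu,\theta)\mapsto u_\mu(\theta)$ is continuous, and so is $B$. Moreover, $B(\mu_{\max})\ge0$.
\end{lemma}

\begin{proof}
For $p\in[0,\hi]$, the parameter $\mu$ enters $\pi_{k_\mu}(p,z)$ through $-\mu p$ and a term independent of $p$. So $P_\mu(z)$ is nonincreasing in $\mu$, and if $\mu_n\to\mu$, every limit point of $P_{\mu_n}(z)$ is a best price under $k_\mu$.

If $\mu=0$, these limit points are at most $P_\mu(z)$, hence equal to it. If $\mu>0$, no price in $(0,\lo]$ is best. Lemma~\ref{lem:price}(i) then shows that $P_\mu(z)$ is the only best price in $[0,\hi]$ for all but countably many $z$. In both cases $P_{\mu_n}\to P_\mu$ holds $M$-almost everywhere, and bounded convergence in \eqref{eq:u} gives continuity.

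Finally, $k_{\mu_{\max}}\ge0$, so $P_{\mu_{\max}}(z)\le z$ by \eqref{eq:sign}, and $u_{\mu_{\max}}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
By Lemma~\ref{lem:cont}, $\mu^*$ exists. Put $k=k_{\mu^*}$, $\kappa=\theta_H(\mu^*)$, and $S=[0,\kappa]$. Since $G(\kappa)=-\mu^*$, we have $k_S=k\one_S$. By Lemma~\ref{lem:cross}, $u_{\mu^*}\ge0$ on $[\lo,\kappa]$.

If $\kappa=\hi$, Lemma~\ref{lem:opt} applies to $P_{\mu^*}$. If $\kappa=\lo$, then $\omega\le\alpha$ everywhere, and it applies to laissez-faire with the empty interval. So let $\lo<\kappa<\hi$. Then $k(\hi)>0$, that is, $\mu^*>\E[\omega]-\alpha$.

\emph{Case 1: $\mu^*>0$.} Then $\mu^*>\mu_0$. Each $\mu\in[\mu_0,\mu^*)$ has $B(\mu)<0$, and hence $\pi_{k_\mu}(\cdot,\theta_H(\mu))\le0$ by Lemma~\ref{lem:cross}. Letting $\mu\uparrow\mu^*$ gives $B(\mu^*)=0$ and $\pi_k(\cdot,\kappa)\le0$. Lemma~\ref{lem:cut} now gives a $k_S$-best schedule $p^*$ with the stated allocation. By Lemma~\ref{lem:cut}(i) and \eqref{eq:u}, its gain is $u_{\mu^*}(\min\{\theta,\kappa\})$. This is nonnegative and vanishes above $\kappa$, so Lemma~\ref{lem:opt} applies.

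\emph{Case 2: $\mu^*=0$.} Now $k\le0$ below $\kappa$, so $\pi_k(\cdot,\kappa)\le0$ by \eqref{eq:sign}. Lemma~\ref{lem:cut} again gives $p^*$, whose gain above $\kappa$ is $B(0)\ge0$. To remove this gain, let
\[
p_\rho(z)=\max\{p^*(z),\rho z\},\qquad 0\le\rho\le1.
\]
Since $k_S\le0$, each $p_\rho$ is $k_S$-best by \eqref{eq:sign}. By Lemma~\ref{lem:price}(i), they all induce the stated allocation, which is at most $q^{\LF}$ because $p_1(z)\ge z$. By \eqref{eq:env}, their gains are nonincreasing in $\theta$ and constant above $\kappa$. The gain at $\kappa$ is continuous in $\rho$, nonnegative at $\rho=0$, and nonpositive at $\rho=1$. Choose $\rho$ to make it zero, and apply Lemma~\ref{lem:opt}.
\end{proof}

\subsection{Positive Correlation: Proof of Theorem~\ref{thm:pos}}

Let $k$ be the wedge equal to $\mu_0$ on $[0,\lo)$ and to $G-G(\hi)$ on $[\lo,\hi]$. By Lemma~\ref{lem:price}(ii), $P$ induces $D\circ\overline J$. For types $s<\hi$, the value $k(s)$ has the sign of $\E[\omega\mid\theta\ge s]-\alpha$, which is nondecreasing in $s$. Hence $k\ge0$ above $\theta_L$, while $k<0$ and $\omega<\alpha$ on $[\lo,\theta_L)$.

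If $\E[\omega]\ge\alpha$, then $\theta_L=\lo$ and $k=k_S$ for $S=\R_+$. Take $p^*=P$.

Otherwise, $\mu_0=0$, $\theta_L>\lo$, and $k(\theta_L)=0$. So $k_S=k\one_S$ for $S=(\theta_L,\infty)$, and $\pi_k(\cdot,\theta_L)\le0$ by \eqref{eq:sign}. Take $p^*$ from Lemma~\ref{lem:cut}. By part (i) of that lemma and \eqref{eq:u}, its gain vanishes on $[\lo,\theta_L]$.

In both cases $p^*(z)\le z$ by \eqref{eq:sign}, so the gain is nonnegative, and Lemma~\ref{lem:opt} applies.\hfill$\square$

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

Here $\E[\omega]=1.01$ and $\mu_0=0.01$. Laissez-faire demand $q^{\LF}(\theta)=(\theta^2-0.9)/2$ is interior. With $v$ as stated, $U^{\LF}(2)=2.45$, and $v(D(z))\le z$ for $z\ge1$. Writing $x=\theta-1$, we have
\[
H_{\mu_0}=1.01-0.01x+x^2+0.01\,\delta_1\ge1.
\]
Ironing preserves this lower bound and the total integral, which is less than $1.35$. Also, $\overline{H_{\mu_0}}(1)$ is at most the average of $H_{\mu_0}$ over $[1,1.25]$, which is
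\[
1.01-0.00125+\tfrac1{48}+0.04<1.07.
\]
Hence $u_{\mu_0}(2)=B(\mu_0)<1.07+1.35-2.45<0$.

Setting $\theta_H\equiv2$ therefore selects the allocation $q_\mu$ for the smallest $\mu>\mu_0$ with $u_\mu(2)\ge0$. By Lemma~\ref{lem:cont}, $u_\mu(2)=0$. Since $k_\mu(2)=\mu-\mu_0>0$, there is $\eta\in(0,1)$ with $k_\mu\ge\eta$ on $[2-\eta,2]$. For $\theta\in[2-\eta,2)$, the function $\pi_{k_\mu}(\cdot,\theta+\eta)$ is then nonincreasing on $[\theta,\infty)$. So $P_\mu(\theta+\eta)\le\theta$, and
\[
q_\mu(\theta)\ge D(\theta+\eta)>q^{\LF}(\theta).
\]
By \eqref{eq:env}, $u_\mu$ increases strictly to zero on $[2-\eta,2]$, so (IR) fails on $[2-\eta,2)$. The lowest type already receives $q_\mu(1)=q_\mu(1+)$ for free. By \eqref{eq:env}, no mechanism with this allocation that satisfies (IC) and (LS) gives any type a higher utility.\hfill$\square$

\end{document}
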